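# The Complexity of Real-Valued k-Means Clustering on Sparse Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Hamm, Korchemna, Okrasa and Simonov (2022) showed that k-means clustering of incomplete data over a bounded domain is tractable when the known entries form a graph of bounded treewidth. They left the real-valued case open, also under pathwidth, treedepth, feedback vertex number and vertex cover number. We resolve all five cases for a fixed number of clusters. The problem is NP-hard for two clusters and treewidth two. At pathwidth $p$, inputs of length $N$ can be solved in time $2^{O((\log N)^{\lceil p/2\rceil})}$. Bounded feedback vertex number gives time $N^{O(\log N/\log\log N)}$, and bounded treedepth gives polynomial time. Reductions from Max-Cut match both quasi-polynomial bounds, the second already on masks that become acyclic when one column is deleted.

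## 1. Introduction

In MEANS CLUSTERING WITH MISSING ENTRIES (MCME), the rows of a matrix must be split into $k$ clusters so that the sum of squared deviations from the cluster centers is small. Only the entries marked by a binary *mask* count. When most entries are unknown, as in rating data, one hopes to exploit the structure of the *incidence graph*, which joins each row to the columns in which it is known.

Ganian et al. (2022) proved that MCME over a bounded domain is fixed-parameter tractable in the treewidth of this graph. For real-valued data they obtained algorithms under two more restrictive parameters, the primal treewidth and the local feedback edge number. They identified treewidth, pathwidth, treedepth, feedback vertex number and vertex cover number of the incidence graph as out of reach.

Results on complete data show what one can hope for. Since k-means is NP-hard with two columns (Mahajan et al., 2012), $k$ must be bounded. Bai et al. (2026) recently proved W[1]-hardness in the number of columns for $k=2$, which rules out fixed-parameter algorithms for all five parameters unless FPT = W[1]. However, those instances are polynomial-time solvable once $k$ and the number of columns are fixed (Inaba et al., 1994). The basic question therefore remained open: *for fixed $k$, do small separators in the mask give a polynomial-time algorithm?*

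**Contribution.** The answer depends on the parameter. Throughout, $N$ is the length of the input.

**Result 1:** Real-valued MCME is NP-hard for $k=2$ and incidence treewidth two.

Both constants are optimal, since $k=1$ is trivial and forests are covered by Theorem 6 of Ganian et al. (2022).

**Result 2:** For fixed $k$ and pathwidth $p$, the problem can be solved in time $2^{O((\log N)^{\lceil p/2\rceil})}$. For every $p\ge3$, Max-Cut on $n$ vertices reduces to this case, with $k=2$, in time $2^{O(n^{1/\lceil p/2\rceil})}$.

**Result 3:** For fixed $k$ and feedback vertex number, the problem can be solved in time $N^{O(\log N/\log\log N)}$. Max-Cut reduces to the case of $k=2$ and feedback vertex number one in time $2^{O(\sqrt{n\log n})}$.

**Result 4:** For fixed $k$ and treedepth, and hence for fixed $k$ and vertex cover number, the problem is polynomial-time solvable.

Replacing $O$ by $o$ in the running time of Result 2 (for $p\ge3$) or Result 3 would solve Max-Cut in time $2^{o(n)}$. Since a refutation of the Exponential Time Hypothesis has been announced (see Bai et al., 2026), we draw conclusions only from a weaker assumption:

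$$\text{for no }\varepsilon>0\text{ can Max-Cut be solved in time }2^{O(n^{1-\varepsilon})}.\tag{$*$}$$

Under $(*)$, the power $\lceil p/2\rceil$ is optimal for every $p$. In particular, polynomial time ends between pathwidth two and three. It also ends when one column is added to an acyclic mask.

Our methods draw on work on parametric shortest paths. The algorithms use the halving argument of Gusfield (1980); bounds for several parameters were given by Chillara et al. (2026). Enumerating the assignments that are optimal for some choice of centers goes back to Inaba et al. (1994). The recursive words in Section 4 are inspired by the lower bounds of Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019). Their cancellation pattern recalls the register programs of Ben-Or and Cleve (1992).

For other problems, Belmonte et al. (2020) separated treewidth from pathwidth at the level of fixed-parameter tractability, and Del Pia and Khajavirad (2026) proved box-constrained quadratic programming NP-hard at treewidth two.

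## 2. Preliminaries

We write $[i]=\{1,\dots,i\}$, and logarithms are binary unless stated otherwise. For a vertex set $U$, let $\partial U$ be the set of its neighbors outside $U$.

**Notation and Problem Formulation.**

> REAL-VALUED MCME
>
> *Input:* A rational matrix $A$, a binary mask $W$, an integer $k$ and a rational $\ell$.
>
> *Task:* Decide whether $\|W\circ(A-B)\|_F^2\le\ell$ for some real matrix $B$ with at most $k$ distinct rows.

Numbers are written in binary, and $k$ is at most the number of rows. The incidence graph $G_I$ joins row $v$ to column $c$ when $W[v,c]=1$. An *assignment* $\varphi$ gives each row a label in $[k]$. Its cost is $\sum_c\Delta_c(\varphi)$, where

$$\Delta_c(\varphi)=\min_{z_c\in\mathbb R^k}\sum_{v\in\partial c}\big(A[v,c]-z_c[\varphi(v)]\big)^2 .$$

The problem asks for an assignment of cost at most $\ell$. We call $z_c$ the *center vector* of $c$. The *gain* of $c$ is the sum of its squared entries minus $\Delta_c(\varphi)$. It lies between zero and that sum.

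A nonempty cluster with $m$ entries of sum $S$ contributes $S^2/m$ to the gain. For $k=2$ we use the labels $\pm1$ and obtain the following.

**Observation 1.** *Suppose a column has $r$ entries $a_v$ summing to zero. Let $S=\sum_v\varphi(v)a_v$ and $\delta=\sum_v\varphi(v)$. If $|\delta|<r$, the gain is $rS^2/(r^2-\delta^2)$.*

**Structural Parameters.** A graph has pathwidth at most $p$ if and only if its vertices can be given closed intervals, with all endpoints distinct, so that adjacent vertices have intersecting intervals and each point lies in at most $p+1$ intervals. For treedepth $t$, the intervals can be chosen pairwise nested or disjoint, with each point in at most $t$ of them. These representations can be computed in time $2^{O(p^3)}N$ and $2^{O(t^2)}N$, respectively (Bodlaender, 1996; Reidl et al., 2014).

The feedback vertex number is the least number of vertices whose deletion leaves a forest. Treewidth at most two is preserved by taking subgraphs, and by adding a vertex adjacent to a single vertex or to both ends of an edge.

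**Rounding.** Our reductions first produce entries that involve square roots of rationals, together with an explicit rational gap between the optimal costs of yes- and no-instances. Rounding to polynomially many bits changes every cost by less than a quarter of the gap. We perform this step tacitly.

## 3. Solving Real-Valued MCME by Listing Best Responses

Dynamic programming cannot try all center vectors of the columns in a separator. We instead list the assignments that are optimal for some choice of these vectors. The following lemma keeps the lists short. Its proof is the standard Helly argument for linear-programming-type problems.

**Lemma 2.** *Consider $r$ partitions of $\mathbb R^D$ into finitely many convex sets. If the common refinement of any $D$ or fewer of them has at most $g$ parts, then the common refinement of all of them has at most $r^Dg$ parts.*

*Proof.* Let $\Xi$ contain one point from each part of the common refinement. For a part $C$ of a given partition, let $\hat C\subseteq C$ be the convex hull of $C\cap\Xi$. For a part $Q=C_1\cap\dots\cap C_r$ of the refinement, let $\xi_Q\in Q$ be the lexicographic minimum of the nonempty compact set $\bigcap_i\hat C_i$.

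The points lexicographically smaller than $\xi_Q$ form a convex set that misses $\bigcap_i\hat C_i$. By Helly's theorem, this set already misses the intersection of at most $D$ of the $\hat C_i$. Thus $\xi_Q$, and hence $Q$, is determined by a $D$-tuple of partitions and a part of their common refinement. ∎

A *parametric problem* is a finite set of solutions with distinct integer *ranks* and with costs that are affine in $\xi\in\mathbb R^D$. Its *winner* at $\xi$ is the cheapest solution, with ties broken by smallest rank. The regions on which the winner is constant are convex.

**Lemma 3.** *Consider a recursion of depth at most $T$ among parametric problems on $\mathbb R^D$. Each problem has at most $a$ subproblems. It also has a rule that, given only their winners at $\xi$, returns a list containing its own winner at $\xi$. The list has length at most $b_0$ if there are no subproblems, and at most $b$ otherwise. Then each problem has at most*

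$$b_0^D(Dab)^{DT}$$

*winners. If the rules run in time polynomial in their input and output, all winners can be listed in time polynomial in this bound, the number of problems and the length of the coefficients.*

*Proof.* Let $g_j$ be the largest number of combinations of winners, as $\xi$ varies, for at most $D$ problems of depth at most $j$. Then $g_0\le b_0^D$. Take $D$ problems of depth at most $j+1$, regarding any problem of depth zero as its own subproblem. By Lemma 2, their subproblems have at most $(Da)^Dg_j$ combinations of winners. Each leaves at most $b^D$ possibilities, so $g_{j+1}\le(Dab)^Dg_j$.

To list the winners of a problem, intersect the regions of its subproblems one subproblem at a time, discarding empty intersections. Apply the rule to each remaining combination. Keep the candidates that beat all other candidates at some point. Each test is a system of strict and weak linear inequalities. ∎

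Let $U\subseteq V(G_I)$, and fix labels $\psi$ for the rows of $\partial U$. The solutions of the *local problem* $(U,\psi)$ are the assignments $\varphi$ of the rows of $U$. With rows numbered by integers, $\varphi$ has rank $\sum_v\varphi(v)k^v$. Its cost is

$$\sum_{\text{columns }c\in U}\Delta_c(\varphi\cup\psi)\;+\sum_{\text{rows }v\in U}\;\sum_{c\in\partial v\setminus U}\big(A[v,c]-z_c[\varphi(v)]\big)^2. \tag{1}$$

This is affine in the numbers $z_c[i]$ and $z_c[i]^2$, which gives $2k$ parameters per column of $\partial U$. A *best response* is a winner for some actual choice of the vectors $z_c$.

**Observation 4.** *If $U'\subseteq U$, then a best response on $U$ restricts to a best response on $U'$ under the inherited labels.*

*Proof.* Fix optimal center vectors for the columns of $U$. A better solution on $U'$, together with its center vectors, could be substituted without changing any term that does not involve $U'$. This would lower the cost on $U$, or lower the rank without raising the cost. ∎

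**Theorem 5.** REAL-VALUED MCME *can be solved in time $2^{(kp)^{O(p)}(\log N)^{\lceil p/2\rceil}}$ if $G_I$ has pathwidth $p\ge1$, and in time $N^{(kt)^{O(t)}}$ if $G_I$ has treedepth $t$.*

*Proof.* We may assume $k\ge2$. Fix intervals $I(u)$ as in Section 2, and let $D=4k(p+1)$. For an open interval $J$, let $U_J=\{u: I(u)\subset J\}$, and let $R_J$ be the set of rows whose intervals meet $J$. The *load* of $J$ is the largest number of intervals of $U_J$ through one point.

At most $2(p+1)$ intervals meet $J$ without lying inside it, and they include those of $\partial U_J$. Hence the local problems on $U_J$ have at most $D$ parameters.

We compute a list $\mathcal L(J)$ containing every assignment of $R_J$ that is a best response on $U_J$ to the labels it gives to $\partial U_J$. If $U_J=\emptyset$, we list all assignments of $R_J$, of which there are at most $2^D$.

Otherwise let $J$ have load $\omega$. Let $J_1,\dots,J_m$ be the interiors of the inclusion-maximal intervals of $U_J$, from left to right. Both their left and their right endpoints increase, and the following facts hold.

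1. Each $J_i$ has load at most $\omega-1$, and each nonempty $J_i\cap J_{i+1}$ has load at most $\omega-2$. Indeed, the corresponding maximal intervals cover these sets but do not lie inside them.
2. Each row belongs to $R_{J_i}$ for consecutive indices $i$. The set $R_{J_i}\cap R_{J_{i+1}}$ equals $R_{J_i\cap J_{i+1}}$ if the two intervals meet. Otherwise it is disjoint from $U_J$.
3. Each $u\in U_J$ can be *charged* to an index $i$ such that $I(u)$ lies in the closure of $J_i$. The intervals of $u$ and of all its neighbors then meet $J_i$.

Compute the lists for the intervals in Fact 1 recursively. Branch over the at most $2^D$ labelings $\psi$ of $R_J\setminus U_J$, and build a multigraph with layers $0,\dots,m$. If $J_i\cap J_{i+1}\neq\emptyset$, the nodes of layer $i$ are the members of $\mathcal L(J_i\cap J_{i+1})$. Every other layer has one node, the empty assignment. Each member of $\mathcal L(J_i)$ that agrees with $\psi$ gives an arc between the nodes of layers $i-1$ and $i$ that it extends, if these nodes exist. The arc carries the cost terms and rank terms of the vertices charged to $i$.

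By Facts 2 and 3, paths through all layers represent assignments of $R_J$ with their costs (1) and their ranks. By Observation 4, every best response is represented. It is therefore a winning path.

Regard the paths between two given nodes as a parametric problem. Two such paths differ on a row that occurs, and is charged, only between these nodes, so their ranks differ. If each layer has at most $Q$ nodes, splitting at the middle layer gives at most $2Q$ subproblems and $Q$ candidates. We apply Lemma 3 with $T=\lceil\log N\rceil$ and $b_0=\max_i|\mathcal L(J_i)|$, and let $\mathcal L(J)$ collect the winners over all $\psi$.

Let $\Lambda_\omega$ be the logarithm of the largest list length at load at most $\omega$, and put $\Lambda_{-1}=0$. Then $\Lambda_0\le D$ and

$$\Lambda_\omega\le D+D\Lambda_{\omega-1}+D\lceil\log N\rceil\big(\log (2D)+2\Lambda_{\omega-2}\big).\tag{2}$$

Induction gives $\Lambda_\omega\le(8D)^{\omega+1}\lceil\log N\rceil^{\lceil\omega/2\rceil}$.

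For $J=\mathbb R$ there are no parameters, and one shortest-path computation finds the optimum. It uses only lists of load at most $p$. Since $O(N^2)$ intervals $J$ arise, the first bound follows.

For treedepth, the intervals $J_i$ are disjoint, so $Q=1$. The term $\Lambda_{\omega-2}$ disappears from (2), and $\Lambda_\omega\le(8D)^{\omega+1}\lceil\log N\rceil$. ∎

Forests have unbounded pathwidth, so the feedback vertex number needs a different recursion.

**Theorem 6.** REAL-VALUED MCME *can be solved in time $N^{O(k^2f^2\log N/\log\log N)}$ if $G_I$ has feedback vertex number at most $f$, where $f\ge1$.*

*Proof.* Find a feedback vertex set $F$ by brute force, and branch over the labels of its rows. Its columns supply at most $D=2kf$ parameters. Below, adjacency refers to the forest $G_I-F$.

A *piece* is a connected vertex set with at most two neighbors, all of which are rows. Let $\rho=\lceil\log N\rceil$. We reduce a local problem on a piece $U$, in two rounds, to local problems on pieces of size at most $|U|/\rho$.

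Choose at most $\rho$ vertices whose removal from the tree $U$ leaves components of size at most $|U|/\rho$. Add the vertices with a neighbor outside $U$. Root $U$ and close this set under lowest common ancestors. The resulting set $S$ has size $O(\rho)$. Each component of $U-S$ is joined to $S$ by one or two edges, and fewer than $|S|$ components have two.

Call a row *major* if it lies in $S$ or is an end of an edge between $S$ and a two-edge component. There are $O(\rho)$ major rows. After their deletion, each component is one of the following:

- a piece of size at most $|U|/\rho$;
- a *star*, consisting of a column $c\in S$ and the one-edge components attached to it.

These components are independent once the major rows are labeled. The problem on $U$ thus has at most $Nk^{O(\rho)}$ subproblems and $k^{O(\rho)}$ candidates.

Now consider a star. Deleting $c$ and its neighbors leaves pieces of size at most $|U|/\rho$ with one neighbor each. These give at most $Nk$ subproblems. For each neighbor $v$ of $c$ in the star and each label $i$, their winners determine the best assignment of the branch at $v$, and its affine cost.

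Let $z_c$ be an optimal center vector for the winner of the star. The label $i$ of $v$ must minimize this branch cost plus $(A[v,c]-z_c[i])^2$, with ties broken by rank. For each $v$, this rule partitions $\mathbb R^{D+2k}$ into at most $k$ convex sets. By Lemma 2 there are at most $(Nk)^{D+2k}$ candidates, and they can be listed as in Lemma 3.

One further round combines the trees of the forest. Lemma 3 applies with $a,b,b_0\le N^{O(D)}$ and $T=O(\log N/\log\log N)$. By Observation 4, some branch lists an optimal assignment, and we evaluate all listed assignments. ∎

## 4. Lower Bounds for Treewidth and Pathwidth

We first write Max-Cut as a problem about one integer with $n$ digits. We then repeatedly replace long integers by short ones, and finally represent the short ones in unary by rows.

A variable of *length* $b$ ranges over the integers $y$ with $|y|\le(3^b-1)/2$. Each such integer has a unique expansion $\sum_{i=0}^{b-1}3^it_i(y)$ with digits $t_i(y)\in\{-1,0,1\}$. A *digit form* is an integer linear combination of the $t_i$. Digit forms are odd functions, and the identity is one of them.

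A *system* consists of a bipartite graph $H$, whose vertices are *variables* $y$ and *squares* $x$, and an objective

$$\Phi=\sum_y\lambda_yy^2-\sum_x\mu_x\Big(\sum_{y\in\partial x}f_{xy}(y)\Big)^2 .$$

Here $\lambda_y$ and $\mu_x\ge0$ are integers, and the $f_{xy}$ are digit forms. The *size* of the system is the number of vertices and edges of $H$.

**Observation 7.** *For a graph with $n$ vertices and edge set $E$, take one variable $y$ of length $n$ and let $\Phi=-\sum_{ij\in E}(t_i(y)-t_j(y))^2$. Then $H$ is a star, and $\min\Phi$ is $-4$ times the size of a maximum cut.*

Indeed, a concave function on $[-1,1]^n$ attains its minimum at a vertex of the cube.

**Lemma 8 (Splitting).** *Let $h\ge2$, and consider a system with graph $H$, size $s$, lengths at most $b$ and coefficients of at most $\beta$ bits. There is a system with the same minimum, size $2^{O(h)}s$, lengths at most $b'=\lceil b/h\rceil+\lceil\log_3h\rceil$, and coefficients of $O(\beta+h(b+h+\log s))$ bits. It can be constructed in time polynomial in these bounds. Its graph $H'$ has the following properties.*

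- *All vertices of $H$ are squares of $H'$, and $H'-V(H)$ is a disjoint union of paths.*
- *Each path belongs to a variable $y$ of $H$. Apart from edges to $y$, it has at most one edge to $V(H)$. That edge joins an end of the path to some $x$ with $xy\in E(H)$.*
- *The number of paths of $y$ attached to $x$ is at most the number of nonzero coefficients of $f_{xy}$.*

*Proof.* Fix $y$ and cut its digits into $q\le h$ nonempty consecutive blocks of length at most $\lceil b/h\rceil$. Then $y=\sum_{l=1}^qc_ld_l$, where $c_l$ is a power of three and $d_l$ is the value of block $l$. We make many copies of each $d_l$ and force them to agree.

**Tracks.** Define words over the letters $l^+$ and $l^-$, which have *level* $l$. The word $w_0$ is empty, and

$$w_l=w_{l-1}\;l^+\;w_{l-1}\;l^-\;w_{l-1}.$$

A *track of type $l$* has one new variable, called a *register*, for each letter of $w_{l-1}\,l^+\,w_{l-1}$. Its last register has the length of block $l$, and the others have length $b'$. Write the registers as $R_1,R_2,\dots$ and put $R_0=0$. *Step* $j$ has the level of the $j$-th letter. Its value is $\sigma_j=\pm(R_j-R_{j-1})$, with the sign of that letter.

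Create one unattached track of each type $l\in[q]$. For each neighbor $x$ of $y$ and each block $l$ in which $f_{xy}$ has a nonzero coefficient, create a further track $(x,l)$ of type $l$.

Call level $l$ *uniform* if all its steps, in all tracks of $y$, have the same value $d_l$. If all levels are uniform, each register is the sum of a subset of $d_1,\dots,d_q$, and a track of type $l$ ends with $d_l$. Such a sum of block values fits into length $b'$. Hence the settings with all levels uniform correspond bijectively to the values of $y$.

**Products.** A *local form* is an integer combination of squares of registers and products of consecutive registers. For a step $j$ of level $m$ and each $l\le m$, we define a local form $\pi_{j,l}$ such that

$$\pi_{j,l}=\sigma_jd_l\quad\text{whenever levels }1,\dots,l\text{ are uniform.}\tag{3}$$

Put $\pi_{j,m}=\sigma_j^2$. For $l<m$, letter $j$ is immediately preceded and followed by copies of $w_{m-1}$, and therefore by copies of $w_l$. Let $i$ and $i'$ be the positions of $l^+$ in the preceding and the following copy. Put

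$$\pi_{j,l}=\pm\big(R_{i'-1}\sigma_{i'}-R_{i-1}\sigma_i\big),$$

with the sign of letter $j$. If levels $1,\dots,l$ are uniform, copies of $w_l$ and $w_{l-1}$ cause no net change in the register value. Then $R_{i-1}=R_{j-1}$ and $R_{i'-1}=R_j$, which proves (3).

**Enforcing uniformity.** Let $T_l$ be the number of steps of level $l$, let $S_l$ be the sum of their values, and let $T=\sum_lT_l$. For $l\le m$ define

$$P_{lm}=P_{ml}=T_l\sum_{j\text{ of level }m}\pi_{j,l}.$$

We always have $|P_{lm}-S_lS_m|\le2T^29^{b'}$. With $E=2q^2T^29^{b'}$, let

$$\Psi_y=\sum_{l,m\in[q]}E^{2q-l-m}\,(P_{lm}-S_lS_m).$$

If all levels are uniform, then $\Psi_y=0$ by (3). Otherwise let $e$ be the first non-uniform level. The terms with $\min(l,m)<e$ vanish by (3). The number $P_{ee}-S_e^2$ is the sum of $(\sigma_j-\sigma_{j'})^2$ over pairs of steps of level $e$, so the $(e,e)$ term is at least $E^{2q-2e}$. The fewer than $q^2$ remaining terms have weight at most $E^{2q-2e-1}$, so they cannot cancel it. Since $\Psi_y$ is an integer, $\Psi_y\ge1$.

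**The new system.** Write $f_{xy}(y)$ as a sum of digit forms of the blocks, and evaluate the form of block $l$ at the last register of track $(x,l)$. In $y^2=\sum_{l,m}c_lc_md_ld_m$, replace both $d_ld_m$ and $d_md_l$, for $l\le m$, by $\pi_{j,l}$ for one fixed step $j$ of level $m$.

Doing this for every $y$ gives an objective $\Phi_0$ that agrees with $\Phi$ on uniform settings. For an integer $K>2\max|\Phi_0|$, the objective $\Phi_0+K\sum_y\Psi_y$ has the same minimum as $\Phi$.

It remains to write this objective as a system. The term $K\Psi_y$ is a local form minus $K(\sum_lE^{q-l}S_l)^2$, and we give this last square the name $y$. In the sum of all local forms, every product of consecutive registers has an even coefficient $2\gamma$. We rewrite it as

$$2\gamma RR'=|\gamma|(R^2+R'^2)-|\gamma|\big(R-\operatorname{sgn}(\gamma)R'\big)^2 .$$

This puts a square, possibly of weight zero, between each pair of consecutive registers, so the tracks become the required paths. A track has fewer than $3^h$ registers, and $K$ can be chosen with $O(\beta+b+h+\log s)$ bits. The stated bounds follow. ∎

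We next pass from systems to clustering. The key is a column with many nearly optimal splits, whose gains we can prescribe individually.

**Lemma 9 (Encoding).** *Consider a system with graph $H$, size $s$ and lengths at most $b$. Let $Z$ be a set of squares containing all squares of degree above two. In time polynomial in $3^b$ and the encoding length of the system, one can construct an instance with $k=2$ and optimal cost $C+\min\Phi$, for a known $C$. Its incidence graph arises from a subgraph of $H$ as follows.*

1. *The vertices become columns, and pendant rows are attached to them.*
2. *Each edge between a variable $y$ and a square $x$ is replaced by paths $y$–$e$–$x$ through new columns $e$. There is exactly one such path if $x\notin Z$.*
3. *Each edge of these paths is replaced by rows adjacent to exactly its two ends.*

*Proof.* **Squares outside $Z$.** A square outside $Z$ of degree at most one is an even function of at most one variable. We keep this function in the objective and delete the vertex. We also delete isolated squares of $Z$.

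Let $x\notin Z$ have neighbors $y$ and $y'$. Turn $x$ into a variable whose length is the sum of their lengths. Let $x|_y$ and $x|_{y'}$ be the numbers formed by its two groups of digits; these are odd functions of $x$. Evaluate the old square at $x|_y$ and $x|_{y'}$, which makes it an even function of $x$.

To enforce $y=x|_y$, put $\rho=3^{3b+1}$ and

$$\eta(x,y)=\frac{(x|_y+y)^2(x+y)^2}{\rho^2-(x+y)^2}\in[0,\tfrac18].$$

Add the penalty $K\big[(x|_y-y)^2-\eta(x,y)+\eta(x,x|_y)\big]$, and do the same for $y'$. The bracket is zero if $y=x|_y$ and at least $7/8$ otherwise. Thus a large $K$ preserves the minimum. Since $\eta(x,x|_y)$ is even in $x$, the objective now has the form

$$\Theta=\sum_yg_y(y)-\sum_{x\in Z}\mu_x\Big(\sum_{y\in\partial x}f_{xy}(y)\Big)^2-\sum_{xy:\,x\notin Z}\frac{K(x|_y+y)^2}{1-(x+y)^2/\rho^2}.\tag{4}$$

The first sum includes the new variables, and every $g_y$ is even.

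**Variables.** Each variable $y$, with range $[-B,B]$, receives a column. Each row known in this column has a *position* in $\{-B,\dots,B+1\}$. We start with one pendant row for each position.

The column is *regular* if, for some $t\in\{-B,\dots,B\}$ and $o\in\{\pm1\}$, the rows of position at most $t$ have label $o$ and the others have label $-o$. It then represents the value $y=ot$.

For an odd function $f$, an *$f$-family* of $y$ consists of $2B$ new rows, with positions $i=-B+1,\dots,B$ and *weights* $(f(i)-f(i-1))/2$. If the column is regular, summing over the family gives

$$\sum\text{label}\cdot\text{weight}=f(y),\qquad\sum\text{label}=2y.\tag{5}$$

**The last sum in (4).** For each edge $xy$ with $x\notin Z$, create a column $e$. Its rows are a family of $x$ for the function $x\mapsto x|_y$, an identity family of $y$, and padding pairs that bring the total to $2\rho$. The two rows of a padding pair have positions $-B$ and $B+1$ in column $y$. All padding rows have the same weight, chosen so that the weights in $e$ sum to zero.

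The entries of $e$ are the weights multiplied by $\sqrt{2\rho K}$. If columns $x$ and $y$ are regular, each padding pair has opposite labels. By (5) and Observation 1, the gain of $e$ is then the corresponding fraction in (4).

**Squares in $Z$.** Each $x\in Z$ receives a column. For each neighbor $y$, create an $f_{xy}$-family of $y$. For each row $v$ of this family, of weight $a$, create two rows $v^+,v^-$ and an *inverter* column. The inverter has entries $M,M,-M$ in rows $v,v^+,v^-$, where $M$ is fixed below. Row $v^\pm$ has entry $\pm a\sqrt{r\mu_x}/2$ in column $x$, where $r$ is the total number of rows of that column.

An inverter costs zero if $\varphi(v^\pm)=\pm\varphi(v)$, in which case we call it regular. Otherwise it costs at least $2M^2$. If all variable columns and inverters are regular, then (5) and Observation 1 show that column $x$ has gain $\mu_x(\sum_yf_{xy}(y))^2$.

Let $\Sigma$ be the sum of the squared entries in the columns of $Z$ and in the columns for the last sum in (4). Fix an integer $M>\Sigma+2\sum_y\max|g_y|$.

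**Entries of a variable column.** Sort the $r$ rows of column $y$ by position. For $0<j<r$, put $\gamma_j=g_y(t)$ if the first $j$ rows are exactly those of position at most $t$. Put $\gamma_j=M$ if there is no such $t$. Let $\Gamma=r^4M$ and

$$P_j=\sqrt{(\Gamma-\gamma_j)\,j(r-j)/r},\qquad P_0=P_r=0.$$

The $j$-th row receives the entry $P_j-P_{j-1}$. The entries sum to zero, and separating the first $j$ rows from the rest has gain exactly $\Gamma-\gamma_j$.

The function $\sqrt{j(r-j)/r}$ has second derivative at most $-2r^{-3/2}$. Moreover, $P_j$ differs from $\sqrt\Gamma$ times this function by at most $\sqrt r\,M/(2\sqrt\Gamma)$. Consecutive entries therefore decrease by at least

$$2\sqrt\Gamma\,r^{-3/2}-2\sqrt r\,M/\sqrt\Gamma\ \ge\ \sqrt{rM}.$$

Consider any other split into two nonempty clusters. Take a cluster of nonnegative sum, and let $j$ be its size. Its sum is at most $P_j-\sqrt{rM}$, so the gain is at most

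$$\frac{(P_j^2-rM)\,r}{j(r-j)}\le\Gamma-\gamma_j-4M\le\Gamma-M.$$

A single cluster has gain zero. Thus the gain is $\Gamma-g_y(y)$ when the column is regular, and at most $\Gamma-M$ otherwise.

**Correctness.** Let $C$ be the sum of all squared entries outside the inverters, minus the numbers $\Gamma$ of all variable columns. If all variable columns and inverters are regular, the cost is $C+\Theta$. Every choice of values for the variables arises in this way. Any other assignment costs at least

$$C+M-\Sigma-\sum_y\max|g_y|\ >\ C+\sum_y\max|g_y|\ \ge\ C+\min\Theta .$$

The instance has $O(27^bs)$ rows, and its incidence graph is as claimed. ∎

We can now prove the two main results of this section.

**Theorem 10.** REAL-VALUED MCME *is NP-complete, even if $k=2$, $G_I$ has treewidth at most two, and each row has at most two known entries.*

*Proof.* An assignment certifies a yes-instance. For hardness we reduce from Max-Cut, which is NP-hard (Garey et al., 1976).

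Start with Observation 7 and apply Lemma 8 with $h=3$ a total of $\lceil\log_3n\rceil$ times. Each application changes the length bound from $b$ to at most $b/3+5/3$, so the final lengths are at most three. Each application multiplies the size by a constant. It also multiplies the bit length by a constant and adds $O(n)$. Both therefore remain polynomial in $n$. Now apply Lemma 9 with $Z$ the set of all squares.

Both lemmas preserve treewidth at most two. In Lemma 8, keep the old edges and insert each path one vertex at a time, starting from its attached end. Join each new vertex to $y$ and to its predecessor, where the first predecessor is $x$ if the path is attached. This gives a supergraph of $H'$. In Lemma 9, if replaced edges are kept, every new vertex is pendant or adjacent to the two ends of an edge. ∎

**Theorem 11.** *Fix $p\ge3$ and let $e=\lceil p/2\rceil$. Max-Cut on $n$ vertices reduces in time $2^{O(n^{1/e})}$ to* REAL-VALUED MCME *with $k=2$ and pathwidth at most $p$. Under $(*)$, these instances cannot be solved in time $2^{O((\log N)^{e-\varepsilon})}$ for any $\varepsilon>0$.*

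*Proof.* Start with Observation 7 and apply Lemma 8 exactly $e-1$ times, with $h=\lceil n^{1/e}\rceil$. The final lengths are at most $n/h^{e-1}+O(\log h)=O(h)$. Lemma 9 then gives an instance of length $2^{O(h)}$.

To bound its pathwidth, call a set $Z$ of squares a *$w$-hub* if $H-Z$ is a disjoint union of paths and there is a sequence of *bags*, which are subsets of $Z$ of size at most $w$, such that:

- each member of $Z$ occurs in a nonempty run of consecutive bags;
- for each path, some bag contains all its neighbors.

After the first splitting, the center $y$ of the original star forms a $1$-hub. Indeed, each leaf of the star is attached to the ends of at most two paths, and so joins them into one path.

Suppose $H$ has a $w$-hub. For each path, repeat a bag containing its neighbors and traverse the path two vertices at a time. This gives a path decomposition of $H$ with bags of size at most $w+2$. By Lemma 8, $V(H)$ is then a $(w+2)$-hub of $H'$. The final system thus has a $(2e-3)$-hub $Z$, which we use in Lemma 9.

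After encoding, each path of $H-Z$, with everything attached to it outside $Z$, can be traversed while holding two columns and one row. The columns are either consecutive on the subdivided path, or a variable column and one of its inverters. All bags have size at most $2e$, so the pathwidth is at most $2e-1\le p$.

An algorithm as in the statement would solve Max-Cut in time $2^{O(n^{1-\varepsilon/e}+n^{1/e})}$, contradicting $(*)$. ∎

## 5. A Lower Bound for Forests with One Extra Column

The preceding instances pass numbers between columns through many parallel rows. In a forest, two columns share at most one row, so numbers must be passed one bit at a time. Each bit will be supplied by its own subtree, and the extra column will force the subtrees to agree.

A *spin model* has variables with values $\pm1$, called *spins*. Up to a constant, its *energy* is a sum of:

- *fields* $\theta s$ and *couplings* $\theta ss'$;
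- *column terms*, each a negative multiple of the gain of a column whose rows are spins;
- one *global term* $-L^2$, where $L=\sum_sL_ss$.

All data are rational. The model is *acyclic* if joining each coupling and each column term to its spins gives a forest.

**Lemma 12.** *An acyclic spin model can be transformed in polynomial time into an instance with $k=2$ whose optimal cost is the minimum energy plus a known constant. Deleting one column from its incidence graph leaves a forest.*

*Proof.* We first remove the fields. Give each of the $r$ spins $s$ a new partner $o_s$. Replace its total field $\theta_ss$, which may be zero, by the coupling $(\theta_s+2MrL_s)\,s\,o_s$. Replace the global term by $M^2r^2-(L+M\sum_so_s)^2$.

If all partners equal $1$, the energy is unchanged. The new energy is invariant under negating all spins, which covers the case where all partners equal $-1$. In every other case it grows quadratically in $M$. Hence a large $M$ preserves the minimum. The model remains acyclic.

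Now let the spins be rows. A column with just two entries $\pm\sqrt\theta$ costs $\theta(1+ss')$, which realizes positive couplings. With a very large $\theta$, such a column forces a new row to equal $-s$. Inserting such a row realizes negative couplings. Column terms are realized by scaling their entries.

Finally, give each spin $s$ one more negated row. Add a column with entries $\pm L_s\sqrt{r'}/2$ in these pairs of rows, where $r'$ is its number of entries. By Observation 1, its gain is $L^2$. Without this column, the incidence graph is a forest. ∎

**Counters.** A *counter of range $B\ge0$* is a column on the following spins:

- pairs $p_t,p'_t$ for $t\in[B]$, with entries $1,-1$;
- *input* pairs $u_j,u_j'$, with entries $\gamma_j,-\gamma_j$;
- a *root* $s$, with entry $\alpha$;
- padding pairs with entries $0$, which bring the number of rows to $r=2\nu+1\ge10(B+1)^2$.

Let $q_t=(p_t-p_t')/2$, and call $x=\sum_tq_t$ the *value* of the counter. The counter is *regular* if $(q_1,\dots,q_B)$ consists of a run of $1$'s followed by a run of $-1$'s, where either run may be empty. On regular settings, $x$ ranges over $-B,-B+2,\dots,B$, and every function of $x$ can be expressed by fields and a constant. Define

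$$\Omega=B^2+2\sum_t(2t-1-B)q_t-\frac{r^2-1}{4r}\cdot\text{gain}.$$

**Lemma 13.** *Suppose that each input pair and each padding pair has opposite spins.*

1. *If $\alpha$ and all $\gamma_j$ are zero, then $\Omega=0$ when the counter is regular, and $\Omega\ge1/2$ otherwise.*
2. *Let $V=\sum_j\gamma_ju_j$ and $\alpha'=\alpha\nu/r$. If the counter is regular, then*
$$\Omega=-2x(V+\alpha's)-V^2-2\alpha'sV-\alpha\alpha'.$$

*Proof.* Expanding verifies the identity

$$B^2+2\sum_t(2t-1-B)q_t-x^2=\sum_t(1-q_t^2)+2\sum_{t<t'}(1-q_t)(1+q_{t'}).$$

The right side is zero for regular settings and at least one otherwise.

In part 1, Observation 1 shows that the scaled gain is $x^2(r^2-1)/(r^2-\delta^2)$, where $|\delta|\le2B+1$. By the choice of $r$, this is at most $x^2+1/2$. For regular settings $\delta=\pm1$, and it equals $x^2$.

In part 2, the two clusters without the root have $\nu$ rows each and sums $\pm(x+V)$. The gain is therefore

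$$\frac{(x+V)^2}{\nu}+\frac{(s(x+V)+\alpha)^2}{\nu+1}.$$

After scaling, it equals $(x+V)^2+2\alpha's(x+V)+\alpha\alpha'$. Subtracting this from $x^2$ gives the claim. ∎

**Blocks.** A *block* on $g$ bits consists of counters with values $x_0,\dots,x_g$ and roots $s_0,\dots,s_g$. Counter $0$ has range $2^g-1$, and counter $i\ge1$ has range $2^{i-1}-1$. Put $K=g^24^g$ and

$$y_i=2^{g-i}(2x_i+s_i),\qquad \lambda=Kx_0+\sum_{i=1}^gy_i,\qquad Q=w(x_0)+K\sum_{i=1}^gy_i^2 .$$

**Lemma 14.** *The function $w$ can be chosen so that $Q\ge\lambda^2$ whenever all counters are regular, and the following holds. For each $\tau\in\{\pm1\}^g$, exactly one choice of $x_0,\dots,x_g$ gives equality with $(s_1,\dots,s_g)=\tau$. For this choice $\lambda=\kappa(\tau)$, where $\kappa$ is linear and injective on $\{\pm1\}^g$.*

*Proof.* Up to a function of $x_0$, we have

$$Q-\lambda^2=K\sum_i(y_i-x_0)^2-\Big(\sum_iy_i\Big)^2 .$$

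Write $x_0=\sum_j2^{g-j}\tau_j$ with $\tau\in\{\pm1\}^g$; this representation is unique. The unique value of $y_i$ nearest to $x_0$ is the prefix $\sum_{j\le i}2^{g-j}\tau_j$, and it has $s_i=\tau_i$. Since $(\sum_iy_i)^2<K$, these prefixes are the unique minimizer for the given $x_0$. Choose $w(x_0)$ so that the minimum is zero. The resulting $\lambda$ is linear in $\tau$ and strictly increasing in $x_0$. ∎

In the case of equality, we say that the block *stores* $\tau$.

**Theorem 15.** *Max-Cut on $n$ vertices reduces in time $2^{O(\sqrt{n\log n})}$ to* REAL-VALUED MCME *with $k=2$, on masks whose incidence graph becomes a forest when one column is deleted. Under $(*)$, these instances cannot be solved in time $2^{O((\log N)^{2-\varepsilon})}$ for any $\varepsilon>0$.*

*Proof.* By Lemma 12, it suffices to construct an acyclic spin model. Let $g=\lceil\sqrt{n\log n}\rceil$, and add isolated vertices so that $n=gh$. Describe a cut by bit vectors $\tau^1,\dots,\tau^h\in\{\pm1\}^g$.

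Let $\zeta>0$ be a small number, fixed at the end, and put $\eta_m=\zeta^{4^m}$ for $m\ge0$. In estimates of the energy, asymptotic notation refers to $\zeta\to0$.

**Construction.** *Level* $m\in[h]$ consists of $M_m=n(3g+3)^{h-m}$ blocks, all intended to store $\tau^m$. A *copy* of the bit $\tau^m_i$ is the root $s_i$ of one of these blocks. Whenever we need a copy, we take an unused one. With bars denoting averages over a level, the global term is

$$-\Big(\sum_m\eta_m\bar\lambda_m\Big)^2.$$

Let $J_m=\sum_{l<m}\eta_l\kappa(\tau^l)$, a linear form in the bits of earlier levels. We want each block of level $m$ to contribute

$$\frac{\eta_m^2Q+2\eta_m\lambda J_m}{M_m}=\sum_{i=0}^g\Big[\eta_m^2w_i(x_i)+x_i\big(a_i\eta_mJ_m+b_i\eta_m^2s_i\big)+c_i\eta_ms_iJ_m\Big].\tag{6}$$

The functions $w_i$ and the rationals $a_i,b_i,c_i$ come from expanding the left side. They do not depend on $\zeta$, and $b_0=c_0=0$.

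Realize the first summand by fields. Realize the last by couplings between $s_i$ and copies of the earlier bits. For the middle summand, add the term $\eta_{m-1}^3\Omega$ for counter $i$. This counter has one input pair for each earlier bit. The spin $u_j$ is a copy of that bit, while $u_j'$ is a new spin coupled with coefficient $1$ to a second copy. Choose the entries so that

$$V=-\tfrac12a_i\eta_{m-1}J_m,\qquad\alpha'=-\tfrac12b_i\eta_{m-1}\eta_m.$$

Give the two spins of each padding pair the fields $1$ and $-1$.

Since $\eta_m=\eta_{m-1}^4$, Lemma 13(2) shows that a regular counter contributes the middle summand of (6), a constant, and the *surplus*

$$-\eta_{m-1}^3\big(V^2+2\alpha's_iV\big).$$

The first part of the surplus is $O(\eta_{m-1}^5)$ and involves only earlier levels. The second part is $O(\eta_{m-1}^5\eta_m)=o(\eta_m^2)$. Reading each root as its bit, we regard the total surplus as a quadratic polynomial in the $n$ bits.

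Finally, for each pair of bits, add a *final coupling* between two copies of them. Its coefficient is minus the coefficient of that pair in the total surplus, increased by $\zeta\eta_h^2$ if the pair is an edge of the input graph. A final coupling that touches level $l$ has coefficient $o(\eta_l^2)$.

Each block uses at most $3g+2$ copies of each earlier bit, and the final couplings use fewer than $n$. There are enough copies because $M_m=n+(3g+2)\sum_{m'>m}M_{m'}$.

**Acyclicity.** Assign parents as follows. The parent of a column term is its root. The parent of a spin that is not a root is its column term. The parent of a used copy is the term that uses it. The parent of a non-final coupling is its spin in the later level.

Every edge joins a vertex to its parent. Passing from one root to the next along parents increases the level. Hence there is no cycle.

**Consistent settings.** The padding fields and the couplings of the spins $u'_j$ have magnitude one and can be minimized simultaneously. All other terms are $O(\zeta)$. We may therefore assume that these fields and couplings are minimized.

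Call level $m$ *consistent* if all its counters are regular and all its blocks store the same vector $\tau^m$. If every level is consistent, the terms (6) sum to

$$\sum_m\Big(\eta_m^2\kappa(\tau^m)^2+2\eta_m\kappa(\tau^m)J_m\Big)=\Big(\sum_m\eta_m\kappa(\tau^m)\Big)^2 .$$

This cancels the global term. The energy is then a constant plus $\zeta\eta_h^2\sum_{uv\in E}\tau_u\tau_v$, where $\tau_u$ is the bit of vertex $u$. Every cut arises in this way, and the maximum cuts have the least energy.

**Other settings.** Suppose that $m$ is the first inconsistent level. Compare the setting with a fully consistent one that agrees with it on the earlier levels. The terms of later levels, their share of the global term, and the final couplings that touch levels $m$ or later are all $o(\eta_m^2)$. The only other terms that can differ are those of level $m$ and the part

$$-2\eta_m\bar\lambda_mJ_m-\eta_m^2\bar\lambda_m^2$$

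of the global term.

Suppose first that some counter of level $m$ is not regular. At this level, the entries $\alpha$ and $\gamma_j$ are $O(\eta_{m-1})$. By Lemma 13(1), the energy exceeds that of the consistent setting by at least $\eta_{m-1}^3/2-O(\eta_m)$, which is positive.

Suppose instead that all these counters are regular. The terms of (6) containing $J_m$ cancel against the global term, and the first part of the surplus is the same in both settings. The excess is therefore

$$\eta_m^2\big(\bar Q_m-\bar\lambda_m^2\big)+o(\eta_m^2).$$

The bracket is the average of $Q-\lambda^2$ plus the variance of $\lambda$ over the level. Since the level is inconsistent, Lemma 14 shows that it is positive. Thus, for small $\zeta$, every minimizer is consistent.

**Size.** The model has $2^{O(g+h\log g)}=2^{O(\sqrt{n\log n})}$ spins. The difference of any two energies is a polynomial in $\zeta$ of degree $2^{O(h)}$, whose rational coefficients have length polynomial in the number of spins. We can therefore choose $\zeta$, with polynomially many bits, so that every such difference has the sign of its lowest nonzero coefficient. This validates all comparisons above. All resulting numbers have $2^{O(\sqrt{n\log n})}$ bits.

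An algorithm as in the statement would solve Max-Cut in time $2^{O((n\log n)^{1-\varepsilon/2}+\sqrt{n\log n})}$, contradicting $(*)$. ∎

## 6. Concluding Remarks

Over a bounded domain, all five parameters considered here give fixed-parameter tractability. Over the reals they give four different kinds of complexity, already for two clusters. They differ in how many digits a center coordinate can carry across the mask.

The long numbers in our reductions are necessary. If the entries are integers of polynomial magnitude, only polynomially many values can occur as cluster means. The dynamic program of Ganian et al. (2022, Theorem 1), run over these values, then takes polynomial time for fixed $k$ and treewidth.

Two questions remain. Which minor-closed classes of masks give polynomial time for every fixed $k$? Outerplanar masks are a natural first case. And for treedepth $t$, must the degree of the polynomial in Theorem 5 grow exponentially with $t$?
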